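# Nonexistence of Exact Equilibrium in Team Contests with Almost Independent Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several principals design incentive systems for competing teams, an exact principals' equilibrium need not exist. Roberson (2026) restores existence in a class of contests with voluntary participation, one member per team, and independent types, and leaves larger teams open.

We show that one additional member and arbitrarily weak correlation can destroy existence. Our example is a smoothed Tullock contest with unequal weights among four teams, of sizes two, one, one, and one, whose members are paid in shares of team winnings. It satisfies Roberson's conditions on costs, marginal type laws, technology, and pooling. The density of types relative to independence is continuous, though not smooth, and uniformly as close to one as desired.

Both departures are needed. Under a continuous positive density and a continuous technology, an exact equilibrium exists if each team either has one member, or is independent of its rivals and has a profitable pooling output. In weighted Tullock contests, teams with finitely many types may also be allowed. The failure therefore disappears in every finite-type version of the example.

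## 1 Introduction

A principal who pays team members out of contest winnings cannot design their incentives without knowing what rival teams will do. If types are correlated across teams, different types value the same share of winnings differently, and the difference depends on the rivals' mechanisms. Myerson (1982) showed that interdependent incentive constraints can rule out an equilibrium among principals. His example has no rewards, and it turns on an agent who is exactly indifferent between two decisions.

Roberson (2026) gives two responses. In a general model, equilibrium exists once incentive compatibility is relaxed by any positive tolerance. In a contest with one member per team and independent types, no relaxation is needed if the technology is monotone, concave, and Lipschitz and a pooling output is profitable. He identifies teams with several members as the main direction for extending the exact result, and the joint delivery of their rewards from one prize as the obstacle.

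We show how far this extension can go. Joint delivery does not prevent existence: the exact theorem extends to independent teams of any size. It also extends to correlated one-member teams. Our main result is that the two extensions cannot be combined. Theorem 1 constructs a weighted Tullock contest with a single two-member team, types arbitrarily close to independent, and no exact equilibrium. Theorem 2 gives the two extensions, under a continuous positive type density.

The cause of the failure differs from Myerson's. In a weighted Tullock contest, any finite set of types can be separated with strict incentives, and every finite-type version of our example has an exact equilibrium. With a continuum of types, beliefs can vary like a Cantor function. The envelope formula then fails, and the principal can reduce both members' information rents at once. Any positive output by a particular rival, however small, removes this possibility. The principal's optimal output jumps, and the jump reverses the rival's incentive to produce.

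Section 2 reviews related work, and Section 3 explains the jump informally. Section 4 sets out the model. Sections 5 and 6 state the nonexistence and existence results, and Section 7 lists what remains open. The proofs are in Appendices A and B.

## 2 Related Literature

The paper draws on three literatures. The first concerns equilibrium among principals. We use the solution concept of Myerson (1982) in the framework of Roberson (2026), which builds on Milgrom and Weber (1985) and Kadan, Reny, and Swinkels (2017). Attar, Campioni, and Piaser (2023) and Forges, Koessler, and Salamanca (2024) study perfect Bayesian equilibrium, in which a deviating principal need not obtain its preferred continuation. Our negative result does not address that concept.

The second asks whether approximately incentive-compatible mechanisms can be repaired at small cost. With one agent, this is done by ceding a small fraction of profit (Balcan, Blum, Hartline, and Mansour, 2008; Madarász and Prat, 2017). We borrow that device for Theorem 2(a). Cai, Oikonomou, Velegkas, and Zhao (2021) treat several agents with independent private values. Conitzer, Feng, Parkes, and Sodomka (2020) show that repair can be impossible with interdependent types. Their example is the closest precedent we know for the jump in our principal's value. It involves a single designer, whereas here the perturbation must come from a rival's best response, and preferences must come from a Tullock contest.

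The third concerns information rents. Payments contingent on correlated signals reduce rents in Crémer and McLean (1988) and Riordan and Sappington (1988), and team winnings play that role here. Carbajal and Ely (2013) show that, when valuations have kinks, the envelope formula of Milgrom and Segal (2002) gives way to a range of payoffs. We create such a range for two agents who share a budget, in a way that an arbitrarily small perturbation undoes.

## 3 An Illustrative Example

This section is informal and is not used in the proofs.

Two teammates have independent uniform types $s_1,s_2\in[0,1]$ and receive shares $\gamma_1,\gamma_2$ of team winnings. Suppose that cost differences alone would make each member's rent $u_i$ rise at rate one. Suppose also that expected winnings contain the term $F(s_2-s_1)(x-1)$. Here $x\in[0,2]$ is team output, and $F$ rises from $0$ to $1$ across a thin strip along the diagonal.

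If $F$ is smooth, the envelope formula gives
$$u_1'=1-\int F'\,E[\gamma_1(x-1)]\,ds_2,\qquad u_2'=1+\int F'\,E[\gamma_2(x-1)]\,ds_1 .$$
The principal lowers member 1's rent by paying him when $x=2$, and member 2's by paying him when $x=0$. Both formulas involve the same type profiles, and $\gamma_1+\gamma_2\le1$. So only about half of the total rent can be removed. Setting $\gamma_1=1$ and $x=2$ achieves this with no loss of output.

Now let $F$ be a step. Member 1's gain from understating his type depends on decisions above the diagonal, while member 2's depends on decisions below it. Each can be given all the winnings on his own side. Both rents then fall, at the price of stopping production below the diagonal. If output is only slightly profitable, the principal pays that price.

The proof replaces the step by a Cantor function, which is continuous but keeps part of this advantage. It then arranges for a rival's output to smooth the Cantor function at one fine scale.

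## 4 Model

There are $N\ge2$ teams, and team $j$ has $n_j$ members. Member $(i,j)$ privately observes a type $t_{ij}\in[0,1]$ and produces output $y_{ij}\in[0,1]$ at cost $c(t_{ij})y_{ij}$. The function $c$ is positive and continuously differentiable, with $c'<0$.

Team output is $x_j=\sum_i y_{ij}$. Team $j$ wins $w_j=V\sigma_j(x_1,\dots,x_N)$, where $V>0$ and the $\sigma_j$ are continuous, nonnegative, and sum to one. A team decision specifies the members' outputs and shares $\gamma_{ij}\ge0$ with $\sum_i\gamma_{ij}\le1$. Member $(i,j)$ obtains $\gamma_{ij}w_j-c(t_{ij})y_{ij}$, and principal $j$ obtains $(1-\sum_i\gamma_{ij})w_j$. This is the multi-member decision space proposed in Roberson (2026, Section 7).

**Assumption 1 (Continuous positive density).** The joint type law $H$ has a continuous, strictly positive density with respect to the product of its individual marginals.

A *mechanism* is a stochastic kernel from the team's reports to team decisions. Given a profile of mechanisms, let $U_{ij}(t,r)$ be the expected utility of member $(i,j)$ with type $t$ and report $r$ when everyone else is truthful. Team $j$'s mechanism is *feasible* if each of its members has a set of types of probability one such that
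$$U_{ij}(t,t)\ge\max\{0,\,U_{ij}(t,r)\}\qquad\text{for all }t,r\text{ in that set.}$$

**Definition (Exact equilibrium).** A mechanism profile is an *exact Bayesian–Nash principals' equilibrium* if each mechanism is feasible and maximizes its principal's expected payoff among the mechanisms feasible against the others.

Team $j$ has a *profitable pooling output* if some $y^0\in[0,1]$ satisfies $V\sigma_j(n_jy^0,x_{-j})>n_jc(0)y^0$ for all $x_{-j}$. The contest is a *weighted Tullock contest* if
$$\sigma_j(x)=\frac{1+a_jx_j}{\sum_k(1+a_kx_k)},\qquad a_1,\dots,a_N>0 .$$
Equal weights give Roberson's smoothed Tullock share with exponent one. For any weights, $\sigma_j$ is increasing, concave, and Lipschitz in own output, and decreasing in rivals' outputs. It is also bounded away from zero, so every small $y^0>0$ is a profitable pooling output. Roberson's technology and pooling conditions therefore hold.

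## 5 Equilibrium Nonexistence

**Theorem 1 (Nonexistence under almost independent types).** *For every $\theta>0$ there is a weighted Tullock contest with four teams, of sizes $(2,1,1,1)$, such that:*

1. *the cost function $c$ is affine, and every marginal type law is absolutely continuous with full support on $[0,1]$;*
2. *Assumption 1 holds with a density that lies everywhere in $[1-\theta,1+\theta]$, and the two teammates' types are independent;*
3. *no exact Bayesian–Nash principals' equilibrium exists.*

Appendix A proves the theorem. On a small square of type profiles, team 1 faces the problem of Section 3. Teams 2 and 3 supply background variation in the strength of the opposition. Team 4 is an entrant whose most efficient type is close to breaking even.

If the entrant produces nothing, principal 1 gives up output to reduce rents, which makes entry profitable. If the entrant produces anything, principal 1 no longer gives up that output, which makes entry unprofitable. Randomization cannot break the cycle, because the second response follows any positive expected output by the entrant.

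## 6 Exact Equilibrium

**Theorem 2 (Existence).** *Under Assumption 1, an exact Bayesian–Nash principals' equilibrium exists if every team satisfies at least one of the following conditions:*

*(a) it has one member;*

*(b) its type profile is independent of the profile of all other teams' types, and it has a profitable pooling output;*

*(c) its members' type laws have finite support, and the contest is a weighted Tullock contest.*

Appendix B gives the proof. Part (a) shows that the existence conclusion of Roberson's exact theorem needs no independence, monotonicity, concavity, Lipschitz, or pooling condition. Part (b) extends that conclusion to teams of any size, with correlation allowed within teams.

Theorem 2 also shows that three features of the example are indispensable. Teams 2, 3, and 4 satisfy (a). Existence is therefore restored if team 1 loses a member, becomes independent of its rivals, or has finitely many types.

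## 7 Conclusion

Exact equilibrium in team contests survives larger teams, and it survives correlation across teams, but it need not survive both. Concavity and a profitable pooling output do not prevent the failure, and finite-type models do not reveal it.

The example uses unequal Tullock weights, a specially constructed nonsmooth density, and rewards proportional to winnings. We do not know whether nonexistence is possible in Tullock contests with equal weights, with a Lipschitz density, or with nonlinear reward schedules.

## Appendix A: Proof of the Nonexistence Theorem

### Environment

We first fix a small $\varepsilon\in(0,1)$, depending on $\theta$, and then take $a>0$ sufficiently small. Constants in $O(\cdot)$ may depend on $\varepsilon$, but not on $a$, types, or mechanisms. Set
$$\mu=a^2,\qquad \zeta=a^8,\qquad \kappa=\varepsilon\mu,\qquad \Delta=1/600 .$$

**Prize, weights, and cost.** Let $g(R)=(R-1)/R^2$, let $K$ be binomial$(2,\frac12)$, and put $p=E\,g(4+K)\in(0.16,0.17)$. Take
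$$V=\frac1a,\qquad (a_1,a_2,a_3,a_4)=(a,1,1,\alpha a),\qquad c(t)=c_*+\frac{1-t}{a},\qquad c_*=p-\varepsilon\Delta ,$$
with $\alpha$ given by (3) below. Call $t\le\frac12$ *expensive*. Such a type has $c(t)\ge1/(2a)$.

**Reference laws.** For members of team 1, use the coordinate $s=1-(1-t)/(a\kappa)$, in which marginal cost is $c_*+\kappa(1-s)$. Call $s\in[0,1]$ *active*.

- Each member of team 1 has law $Q_1$. It has density $\mu$ in $s$ on $[-\zeta,1]$. It spreads mass $\zeta$ uniformly over the other non-expensive types, and its remaining mass, which is at least $1-2\mu$, uniformly over the expensive types.
- The types $t_2,t_3$ of teams 2 and 3 have masses $\frac{1-\zeta}2,\ \zeta,\ \frac{1-\zeta}2$, spread uniformly over $[0,\frac12]$, $[\frac12,1-\zeta]$, $[1-\zeta,1]$. Let $k$ be the continuous function that is $0$, affine, and $1$ on these intervals. Write $k_j=k(t_j)$, which has mean $\frac12$ under this law.
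- The entrant's type $t_4$ is uniform on $[0,1]$.

Let $Q$ be the product of these five laws.

**Cantor functions.** Let $Z\subset[0,\zeta]$ be the middle-thirds Cantor set scaled by $\zeta$. Let $\nu$ be its natural probability measure and $C:\mathbb R\to[0,1]$ the distribution function of $\nu$. Stage $n$ of the construction of $Z$ has $2^n$ intervals of length $\ell_n=3^{-n}\zeta$. Let $C_n$ be the distribution function of the uniform law on their union. The difference $C-C_n$ vanishes off these intervals and is bounded by $2^{-n}$. Hence
$$G=\sum_{n\ge1}(C-C_n)$$
is continuous, bounded by one, and supported in $[0,\zeta]$.

**Joint law.** Team 1 wins $\omega(x_1,S)$, where
$$\omega(x,S)=\frac{1+ax}{a(S+ax)},\qquad S=4+x_2+x_3+a_4x_4 .$$
Put $\omega_0=\omega$ and $\omega_1=\partial_S\omega$. For $l=0,1$, choose $\varphi_l:\{0,1,2\}\to\mathbb R$ with
$$E\varphi_l(K)=0,\qquad E[\varphi_l(K)\,\omega_l(1,4+K)]=0,\qquad E[\varphi_l(K)\,\partial_x\omega_l(1,4+K)]=1. \tag{1}$$
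To see that this is possible, multiply the middle equation by $a$ and let $a\to0$. The three test functions become $1,\ S^{-1},\ S^{-1}-S^{-2}$ for $l=0$, and $1,\ -S^{-2},\ 2S^{-3}-S^{-2}$ for $l=1$. Each triple is linearly independent on $\{4,5,6\}$, by Descartes' rule of signs. So for small $a$, (1) has solutions bounded by an absolute constant.

Let $\Phi_l(t_2,t_3)=E\varphi_l(I_2+I_3)$, where $I_2,I_3$ are independent Bernoulli variables with means $k_2,k_3$. Let $\chi$ be continuous with values in $[0,1]$, equal to $1$ on $[-2,1]$ and to $0$ below $-3$. Define $dH=h\,dQ$, where
$$h=1+\varepsilon\chi(s_1)\chi(s_2)\big[C(s_2-s_1)\Phi_0-G(s_2-s_1)(2t_4-1)\Phi_1\big]. \tag{2}$$

Since $E_Q\Phi_l=0$, $H$ is a probability law under which $s_1,s_2,t_4$ are independent and have their reference laws. Also $|h-1|\le L\varepsilon$ for an absolute constant $L$. The marginals of $t_2$ and $t_3$ thus have continuous densities within $L\varepsilon$ of one relative to their reference laws. It follows that the density in Assumption 1 is continuous and lies between $\frac{1-L\varepsilon}{(1+L\varepsilon)^2}$ and $\frac{1+L\varepsilon}{(1-L\varepsilon)^2}$. Choose $\varepsilon$ so that $L\varepsilon\le\frac12$ and both bounds are within $\theta$ of one. Claims 1 and 2 of the theorem then hold.

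Finally, let $x^*$ be the number of active members of team 1, and set
$$g^*=E\,g(4+ax^*+k_2+k_3),\qquad \alpha=\frac{c_*}{g^*+10^{-6}a^5}. \tag{3}$$
Since $h=1$ outside an event of probability $O(a)$, we have $g^*=p+O(a)$. Thus $\alpha\in[\frac12,1]$ for small $a$. The Tullock denominator then always lies in $[4,7]$, and all winnings lie in $[1/(7a),1/a]$.

Suppose from now on that an exact equilibrium is given. Write $y_1,y_2$ and $\gamma_1,\gamma_2$ for the outputs and shares of team 1's members. Define their normalized *shortfall* and *excess*, and the entrant's expected output, by
$$D=\frac1{\mu^2}E\sum_i\mathbf 1_{\{s_i\ge0\}}(1-y_i),\qquad X=\frac1{\mu^2}E\sum_i\mathbf 1_{\{s_i<0\}}\,y_i,\qquad \xi=Ex_4 .$$

### Step 0: two estimates for the Cantor function

**Lemma 1.** *(i) There is a Borel set $A\supset(\zeta,\infty)$ such that, for every $\delta>0$,*
$$\int_A[C(z)-C(z-\delta)]\,dz\ge\tfrac{13}{24}\delta,\qquad \int_{A^c}[C(z+\delta)-C(z)]\,dz\ge\tfrac{13}{24}\delta .$$
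*With $A$ and $A^c$ exchanged, both integrals are at most $\frac{11}{24}\delta$.*

*(ii) For an integer $M\ge1$, let $F_M=C-G/M$ and $\delta=\ell_M$. There is a probability density $f$ supported in $[0,\zeta]$ such that both $[F_M(\cdot+\delta)-F_M]/\delta$ and $[F_M-F_M(\cdot-\delta)]/\delta$ are within $3/M$ of $f$ in $L^1(\mathbb R)$.*

*Proof.* (i) Let $d(z)$ be the distance from $z$ to $Z$, and let $A=\{d'=1\}$. Since $d'=\pm1$ almost everywhere, for $z\in Z$ the set $A\cap[z,z+\delta]$ has length $(\delta+d(z+\delta))/2$. By Fubini's theorem, the first integral is the $\nu$-average of this length. So it suffices to show that $\int d(z+\delta)\,\nu(dz)\ge\delta/12$.

Take the least $n\ge0$ with $\ell_n\le6\delta$. Every stage-$n$ interval is followed by a gap longer than $2\delta$: the gap is infinite if $n=0$, and otherwise has length at least $\ell_n>2\delta$. With probability $\frac14$, the point $z$ lies in the last ninth of its interval. In that case $d(z+\delta)\ge\delta-\ell_n/9\ge\delta/3$.

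The second inequality follows by reflection. The upper bounds follow because each integrand has total integral $\delta$.

(ii) We have
$$F_M=\frac1M\sum_{n=1}^MC_n-\frac1M\sum_{n>M}(C-C_n).$$
Take $f=\frac1M\sum_{n=1}^MC_n'$. Translating $C_n'$ by $z$ changes it by at most $2|z|/\ell_n$ in $L^1$. Averaging over translations, either difference quotient of $C_n$ is within $\delta/\ell_n=3^{n-M}$ of $C_n'$. Next, $\|C-C_n\|_1\le\ell_n$, so either quotient of $C-C_n$ has norm at most $2\cdot3^{M-n}$. The total error is at most $(\frac32+1)/M$. ∎

### Step 1: the background teams

**Lemma 2.** *For $j=2,3$, $E|x_j-k_j|=O(\zeta)$, under both $H$ and $Q$.*

*Proof.* Let $W_j(x;t)$ be team $j$'s expected winnings at output $x$ and type $t$. Its derivative in $x$ lies in $[\frac3{49a},\frac1{4a}]$. By (2), $W_j$ is the same function for all $t\ge1-\zeta$. Put $\Sigma=E[W_j(k_j;t_j)-c(t_j)k_j]$.

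The principal can offer a choice between the null contract (no output and no share) and output one for the share $c(1-\zeta)/W_j(1;1)$. Types above $1-\zeta$ accept, with rent at most $\zeta/a$. Expensive types decline, because the share is worth $O(1)$ to them. The other types have probability $O(\zeta)$. The offer therefore earns at least $\Sigma-O(\zeta/a)$.

By the participation constraint, the equilibrium mechanism earns at most
$$E[W_j(x_j;t_j)-c(t_j)x_j]\le\Sigma-\frac{E|x_j-k_j|}{20a}+O(\zeta/a).$$
Comparing the two bounds proves the claim under $H$. It holds under $Q$ because $h\ge\frac12$. ∎

### Step 2: the entrant

**Lemma 3.** *(i) $E[(1-t_4)x_4]=O(a^4)\,\xi$, $\ Ex_4^2=O(a^2)\,\xi$, and $\xi=O(a^2)$.*

*(ii) If $D\le10^{-5}$, then $\xi=0$.*

*(iii) If $D\ge10^{-4}$ and $X\le10^{-6}$, then $\xi>0$.*

*Proof.* Let $R=4+ax_1+x_2+x_3$ and $P(t)=\alpha E[g(R)\mid t_4=t]$. Let $W_4(z;t)$ be the entrant's expected winnings at output $z$. Its derivative is $\alpha E[(R-1)/(R+a_4z)^2\mid t_4=t]$, so
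$$P(t)z-az^2\le W_4(z;t)-W_4(0;t)\le P(t)z-\frac a{500}z^2. \tag{4}$$

In (2), $t_4$ matters only when $s_1,s_2>-3$ and $s_2-s_1\in[0,\zeta]$. This event has probability at most $\zeta$. Conditioning on $t_4$ therefore changes the law of the other types by $O(\zeta)$ in total variation. With Lemma 2, this gives
$$P(t)=\alpha E\,g(4+ax_1+k_2+k_3)+O(\zeta).$$
On $[4,7]$ we have $\frac1{70}\le-g'\le\frac1{32}$. Since $a\mu^2=a^5$, definition (3) yields, for every $t$,
$$\frac D{70}-\frac X{32}-10^{-6}-O(a^3)\le\frac{P(t)-c_*}{\alpha a^5}\le\frac D{32}-10^{-6}+O(a^3). \tag{5}$$

The equilibrium mechanism earns at least as much as the null mechanism. By participation and (4),
$$\frac1aE[(1-t_4)x_4]+\frac a{500}Ex_4^2\le(\sup P-c_*)\,\xi. \tag{6}$$
Because $D\le2/\mu$, (5) gives $\sup P-c_*\le O(a^3)$. Part (i) follows from (6) and $\xi^2\le Ex_4^2$. In case (ii), (5) gives $\sup P<c_*$, so (6) forces $\xi=0$.

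In case (iii), (5) gives $\inf P\ge c_*+10^{-7}\alpha a^5$. Offer a choice between the null contract and output $\zeta$ for the share $(1+\zeta)c_*\zeta/\inf_tW_4(\zeta;t)$. To every type, this share is worth between $(1+\zeta)c_*\zeta$ and $(c_*+O(\zeta))\zeta$. Hence all types close enough to $1$ accept. By (4), each accepting type raises the principal's payoff by at least $(10^{-7}\alpha a^5-O(\zeta))\zeta>0$. A mechanism with $\xi=0$ earns no more than the null mechanism, so it is not optimal. ∎

### Step 3: the problem of principal 1

By (2), team 1's expected winnings at output $x\in[0,2]$ and true types $(s_1,s_2)$ are
$$W(x;s_1,s_2)=\overline W(x)+\varepsilon\chi(s_1)\chi(s_2)F(s_2-s_1,x),\qquad F(z,x)=C(z)B_0(x)-G(z)B_1(x), \tag{7}$$
where
$$\overline W(x)=E_Q\,\omega(x,S),\qquad B_0(x)=E_Q[\Phi_0\,\omega(x,S)],\qquad B_1(x)=E_Q[(2t_4-1)\Phi_1\,\omega(x,S)].$$

**Lemma 4.** *Uniformly in $x$ and the types,*
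$$B_0(x)=x-1+O(a),\qquad B_1(x)=a_4\xi\,[x-1+O(a)],$$
$$\partial_xW=p+\varepsilon\chi(s_1)\chi(s_2)C(s_2-s_1)+O(a).$$

*Proof.* The functions $\omega$, $\partial_x\omega=(S-1)/(S+ax)^2$, and $\partial_x^2\omega$ are $O(1/a)$, $O(1)$, and $O(a)$, respectively. The same bounds hold for their first two $S$-derivatives. By (1), $E[\varphi_l(K)\omega_l(x,4+K)]$ therefore equals $x-1+O(a)$ and has derivative $1+O(a)$.

Put $S_0=4+x_2+x_3$. By Lemma 2, the same two estimates hold for $E_Q[\Phi_l\,\omega_l(x,S_0)]$, since the additional error is $O(\zeta/a)$. Likewise, $E_Q\,\partial_x\omega(x,S_0)=p+O(a)$.

Replacing $S$ by $S_0$ changes $B_0$, $B_0'$, $B_1'$, and $\overline W'$ by $O(\xi)=O(a^2)$. It turns $B_1$ into zero, because $2t_4-1$ has mean zero and is independent of $(\Phi_1,S_0)$ under $Q$. This proves the first and third claims. Expanding in $S-S_0=a_4x_4$ gives
$$B_1(x)=a_4\,E[(2t_4-1)x_4]\;E_Q[\Phi_1\,\omega_1(x,S_0)]+O(a_4Ex_4^2),$$
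and Lemma 3(i) yields the second claim. ∎

For a feasible mechanism of team 1, let $q_i(r)$ be member $i$'s expected output after report $r$. Put
$$u_i(s)=U_{i1}(s,s)/\kappa,\qquad \rho=\int_0^1(u_1+u_2)\,ds .$$
Active types then receive total expected rent $\varepsilon\mu^2\rho$, and $\sum_i\int_0^1(1-q_i)=\mu D$.

Let $\Pi$ be the principal's payoff. Let $\Pi^*$ be expected winnings net of production costs when active types produce one and all others produce zero. Define the *loss*
$$\Lambda=\frac{\Pi^*-\Pi}{\varepsilon\mu^2}.$$
The equilibrium mechanism minimizes $\Lambda$ among feasible mechanisms.

**Lemma 5.** *Every feasible mechanism satisfies*
$$\Lambda\ge\frac\Delta2D+\frac X{4a}+\rho-O(a). \tag{8}$$
*Some feasible mechanism has $\Lambda\le\frac12+O(a)$.*

*Proof.* By Lemma 4, the marginal surplus from an active member's output is
$$\varepsilon\Delta+\varepsilon\chi(s_1)\chi(s_2)C(s_2-s_1)+O(a)\ \ge\ \varepsilon\Delta/2. \tag{9}$$
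For an expensive member it is at most $-1/(4a)$. The remaining types have probability $O(\zeta)$ and contribute an error $O(\zeta/a)=O(a^3\mu^2)$. The principal earns surplus minus rents, and all rents are nonnegative. This proves (8).

For the second claim, offer each member a choice between the null contract and a contract to produce one.

Member 2's contract pays only when member 1 reports an expensive type. It pays a fixed share with expected value $c_*+\kappa$. On that event $\chi(s_1)=0$, so this value is the same for all of member 2's types. His utility from the contract is $\kappa s_2$, and we assign it exactly to active reports.

Member 1's contract pays all the winnings when member 2 reports an active type. It pays a fixed share, with expected value $b$, when member 2 reports an expensive type. For $s\in[0,1]$, Lemma 4 gives $\int_0^1F(v-s,2)\,dv=1-s+O(a)$. His utility from the contract at an active type is therefore
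$$b+\mu\overline W(2)-c_*+O(a\kappa).$$
Choose $b=c_*+O(a)$ so that this is nonnegative and $O(a\kappa)$ for all active types. Assign the contract to every reported type for which it gives nonnegative utility. No expensive type qualifies, so member 2's calculation is unaffected.

Both fixed shares are $O(a)$, and the two members are never paid together. The mechanism is thus feasible, with $\rho=\frac12+O(a)$. Inactive types produce or earn rent only with probability $O(\zeta)$. Hence $\Lambda\le\frac12+O(a)$. ∎

We also record the incentive constraints between active types. When a member's true type moves within $[0,1]$, expression (7) changes only if the teammate's type $v$ lies in $[-\zeta,1]$. There the teammate's density is $\mu$. Since $\kappa=\varepsilon\mu$, feasibility implies, for $r,s$ in a conull subset of $[0,1]$,
$$u_1(s)-u_1(r)\ge(s-r)q_1(r)-\int_{-\zeta}^1E_{r,v}\big[\gamma_1\{F(v-r,x)-F(v-s,x)\}\big]\,dv, \tag{10}$$
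$$u_2(s)-u_2(r)\ge(s-r)q_2(r)+\int_{-\zeta}^1E_{v,r}\big[\gamma_2\{F(s-v,x)-F(r-v,x)\}\big]\,dv. \tag{11}$$
Here $E_{r_1,r_2}$ is expectation over the decision drawn after reports $(r_1,r_2)$.

### Step 4: the best response to entry

**Lemma 6.** *If $\xi>0$, then $D=O(a)$.*

*Proof.* Let $M=\lfloor1/(a_4\xi)\rfloor$, so that $1/M=O(a^3)$. Take $\delta$ and $f$ from Lemma 1(ii). By Lemma 4,
$$F(z,x)=F_M(z)(x-1)+C(z)e_0(x)+\frac{G(z)}Me_1(x),\qquad \|e_0\|_\infty+\|e_1\|_\infty=O(a).$$
At step $\delta$, the difference quotients of $C$ have $L^1$ norm one. Those of $G/M=C-F_M$ have norm at most $2+3/M$. Hence either $z$-difference quotient of $F$ differs from $f(z)(x-1)$ by an error whose supremum over $x$ has integral $O(a)$.

Let $\bar\gamma_i(r_1,r_2)=E_{r_1,r_2}\gamma_i$. Put $s=r+\delta$ in (10) and (11), and use $|x-1|\le1$. For almost every $r\in[0,1-\delta]$,
$$\frac{u_1(r+\delta)-u_1(r)}\delta\ge q_1(r)-\int_{-\zeta}^1f(v-r)\,\bar\gamma_1(r,v)\,dv-O(a),$$
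$$\frac{u_2(r+\delta)-u_2(r)}\delta\ge q_2(r)-\int_{-\zeta}^1f(r-v)\,\bar\gamma_2(v,r)\,dv-O(a).$$
Let $n(r)=\lfloor(1-r)/\delta\rfloor$. Multiply both inequalities by the nonnegative weight $\delta n(r)\in[1-r-\delta,\,1-r]$, integrate over $r$, and add. We bound the resulting terms in turn.

Since $n(r-\delta)=n(r)+1$ and $u_i\ge0$, the left side for member $i$ is
$$\int_\delta^1u_i-\int_0^\delta n\,u_i\le\int_0^1u_i .$$
The two terms in $q_i$ total at least $1-2\delta-\mu D$. Where $f(s_2-s_1)>0$ we have $1-s_2\le1-s_1$, so the two terms in $f$ total at most
$$\int_{-\zeta}^1\!\int_{-\zeta}^1(1-s_1)\,f(s_2-s_1)\,(\bar\gamma_1+\bar\gamma_2)(s_1,s_2)\,ds_2\,ds_1\le\frac{(1+\zeta)^2}2 .$$
The last inequality is where the shared budget $\gamma_1+\gamma_2\le1$ enters.

Thus $\rho\ge\frac12-\mu D-O(a)$. By Lemma 5,
$$\tfrac12+O(a)\ge\Lambda\ge\left(\tfrac\Delta2-\mu\right)D+\tfrac12-O(a),$$
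and so $D=O(a)$. ∎

### Step 5: the best response without entry, and the theorem

**Lemma 7.** *If $\xi=0$, then $D\ge10^{-4}$ and $X=O(a)$.*

*Proof.* Now $B_1=0$, so $F(z,x)=C(z)B_0(x)$. We first construct a feasible mechanism whose loss is well below $\frac12$. Let $q=1-2\mu$ and $\beta=\frac8{15}$, so that $\frac{11}{24}<\beta<\frac{13}{24}$. For $s\le1$, put
$$\hat u_1(s)=qs-\beta\min\{s,1-\zeta\},\qquad \hat u_2(s)=(q-\beta)s .$$
Both functions have the sign of $s$.

*The mechanism.* With $A$ from Lemma 1(i), the decision after reports $(r_1,r_2)$ is as follows.

1. If both reports are active and $r_2-r_1\in A$, both members produce one, $\gamma_1=\mathbf 1_{\{r_1\le1-\zeta\}}$, and $\gamma_2=0$.
2. If $r_1\in[-\zeta,1]$, $r_2$ is active, and $r_2-r_1\notin A$, neither produces, $\gamma_1=0$, and $\gamma_2=1$.
3. If $r_i$ is active and the other report is expensive, only member $i$ produces and is paid. His output and share depend on $r_i$. They are chosen so that $q_i(r_i)=q$ and his truthful utility is $\kappa\hat u_i(r_i)$.
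4. Otherwise, nobody produces or is paid.

The choices in case 3 are admissible. Given an active report, cases 1 and 2 contribute at most $\mu$ to expected output and $O(a)$ to expected reward. Case 3 has probability at least $q$ and winnings at least $1/(7a)$. The total expected reward required lies in $[0.1,1]$. So the output in case 3 lies in $[0,1]$, and the share is positive and $O(a)$.

*Feasibility.* An inactive report gives utility zero. Consider an active report $r$ by a type $s\ge-2$. Since $\chi$ vanishes at expensive types, (7) gives
$$\frac{U_{11}(s,r)}\kappa=\hat u_1(r)+q(s-r)+\mathbf 1_{\{r\le1-\zeta\}}B_0(2)\int_0^1[C(v-s)-C(v-r)]\,\mathbf 1_A(v-r)\,dv,$$
$$\frac{U_{21}(s,r)}\kappa=\hat u_2(r)+q(s-r)+B_0(0)\int_{-\zeta}^1[C(s-v)-C(r-v)]\,\mathbf 1_{A^c}(r-v)\,dv .$$
By Lemma 4, $B_0(2)=1+O(a)$ and $B_0(0)=-1+O(a)$. We claim that $U_{i1}(s,r)\le\kappa\hat u_i(s)$.

For member 1 with $r>1-\zeta$, the first expression is $qs-\beta(1-\zeta)\le\hat u_1(s)$. In the other cases we bound the last term using Lemma 1(i).

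- If $s<r$, the last term is at most $(1+O(a))\frac{11}{24}(r-s)\le\beta(r-s)$ for either member.
- If $s>r$, member 2's integrand, viewed on $\mathbb R$, is supported in $[r-\zeta,s]\subset[-\zeta,1]$. His last term is therefore at most $-\beta(s-r)$.
- If $r<s\le1-\zeta$, member 1's integrand is supported in $[r,s+\zeta]\subset[0,1]$, so his last term is at most $-\beta(s-r)$. That term is nonincreasing in $s$, so for $s>1-\zeta$ it is at most $-\beta(1-\zeta-r)$.

These bounds prove the claim. For $s<-2$, the same formulas hold with $C(v-s)$ and $C(s-v)$ multiplied by $\chi(s)$. The last term is then at most $1+O(a)$. Since $\hat u_i(r)\le qr$, we obtain $U_{i1}(s,r)/\kappa\le qs+1+O(a)<0$. Truthful reporting is thus optimal for every type and gives nonnegative utility.

*Loss.* This mechanism has $D=4$, $X=0$, and $\rho=1-\beta+O(a)$. Inactive types earn no rent. Outside an event of probability $O(\zeta)$, the product $\chi(s_1)\chi(s_2)C(s_2-s_1)$ is nonzero only if both types are active and $s_2-s_1>\zeta$. Both members then produce one. By (9), each missing unit of output therefore costs $\varepsilon\Delta+O(a)$ outside that event. Hence
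$$\Lambda\le4\Delta+\tfrac7{15}+O(a)=\tfrac{71}{150}+O(a).$$

*The equilibrium mechanism.* Its loss is no larger. So by (8), it satisfies $X=O(a)$ and $\rho\le\frac{71}{150}+O(a)$.

Apply (11) with $s>r$. We have $0\le C(s-v)-C(r-v)\le1$. Since $x\ge y_2$, we also have $\gamma_2B_0(x)\ge-(1-y_2)-O(a)$. Finally,
$$\int_{-\zeta}^1E_{v,r}[1-y_2]\,dv\le\frac{1-q_2(r)}\mu .$$
Using $u_2(r)\ge0$, we obtain
$$u_2(s)\ge s-r-\frac2\mu\,(1-q_2(r))-O(a).$$
Put $r=s/50$ and integrate over $s\in[0,1]$. This gives $\rho\ge\frac{49}{100}-100D-O(a)$. Since $\frac{49}{100}-\frac{71}{150}=\frac1{60}$, it follows that $D\ge\frac1{6000}-O(a)\ge10^{-4}$. ∎

*Proof of Theorem 1.* Claims 1 and 2 were verified in the construction. Take $a$ sufficiently small and suppose an exact equilibrium exists. If $\xi>0$, Lemma 6 gives $D\le10^{-5}$, and Lemma 3(ii) gives $\xi=0$. If $\xi=0$, Lemma 7 gives $D\ge10^{-4}$ and $X\le10^{-6}$, and Lemma 3(iii) gives $\xi>0$. Both cases are contradictory. ∎

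*Remark.* Every deviation constructed above satisfies the incentive and participation constraints at all types and reports. Theorem 1 therefore also holds if feasibility is required pointwise.

## Appendix B: Proof of the Existence Theorem

Identify each mechanism with its joint law of reports and decisions under truthful reporting, and use narrow convergence. We take three facts from Roberson (2026, Appendix A), which hold for compact spaces, continuous payoffs, and densities as in Assumption 1:

- Each mechanism space is a compact, convex, metrizable subset of a locally convex space.
- Each principal's payoff is continuous in the profile and affine in its own mechanism.
- The exact incentive-compatibility correspondence has closed graph and convex values.

Participation says that a member's utility has nonnegative expectation against every nonnegative continuous function of his type. These constraints are closed, and affine in the team's own mechanism. The null mechanism is always feasible. So the feasible correspondence has closed graph and nonempty compact convex values.

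Let $v_j(m_{-j})$ be principal $j$'s maximal feasible payoff. If every $v_j$ is lower semicontinuous, the best-response correspondences have closed graphs and nonempty convex values. The Kakutani–Fan–Glicksberg theorem then gives an equilibrium. It remains to prove lower semicontinuity under each of (a), (b), and (c).

Let $m^k_{-j}\to m_{-j}$, and let $m$ be optimal against $m_{-j}$, with value $v$. Let $W_k$ and $W$ be team $j$'s expected winnings against $m^k_{-j}$ and $m_{-j}$, as functions of its output and type profile. The technology and the conditional density of rivals' types are continuous on compact sets, so $e_k=\|W_k-W\|_\infty\to0$.

Fix $\lambda\in(0,1)$. For large $k$, we construct a mechanism that is feasible against $m^k_{-j}$ and earns at least $(1-\lambda)v-o(1)$. Letting $\lambda\to0$ then completes the proof.

**(a) One member.** We use profit sharing, as in Madarász and Prat (2017). Let $\mathcal L$ be the closure of the set consisting of the null contract and the lotteries $m(r)$, with $r$ in the conull set on which $m$ satisfies its constraints. This menu is compact.

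Write $u(\ell,t)$ and $\pi(\ell,t)$ for the member's and the principal's payoffs from lottery $\ell$ under $W$. Write $u_k$ and $\pi_k$ for the same payoffs under $W_k$. For almost every $t$, the lottery $m(t)$ maximizes $u(\cdot,t)$ on $\mathcal L$.

Offer $\mathcal L$ with every share $\gamma$ replaced by $\gamma+\lambda(1-\gamma)$. The member now receives $u_k+\lambda\pi_k$, and the principal receives $(1-\lambda)\pi_k$. A measurable selection $\ell_k(t)$ of the member's best choices defines a feasible mechanism. Comparing $\ell_k(t)$ with $m(t)$ gives
$$\lambda\big[\pi_k(\ell_k(t),t)-\pi_k(m(t),t)\big]\ge u_k(m(t),t)-u_k(\ell_k(t),t)\ge-2e_k .$$
The principal therefore earns at least $(1-\lambda)(v-e_k-2e_k/\lambda)$.

**(b) An independent team.** Here $W$ and $W_k$ depend only on output. With probability $1-\lambda$, run $m$, reducing each share $\gamma_i$ if necessary so that it is worth $\gamma_i\min\{W(x),W_k(x)\}$. After a report profile $r$, member $i$ then loses
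$$d_i(r)=E\big[\gamma_i\,(W(x)-W_k(x))^+\mid r\big],\qquad\text{where }\sum_id_i(r)\le e_k .$$
With probability $\lambda$, assign every member the pooling output $y^0$, and give member $i$ a share worth
$$c(0)y^0+\frac{1-\lambda}\lambda\,d_i(r).$$
The pooling inequality has a uniform positive margin, by compactness. So these shares sum to at most one for large $k$.

At every profile of types and reports, member $i$'s utility is now $1-\lambda$ times its old value, plus $\lambda[c(0)-c(t_i)]y^0$. The added term is nonnegative and does not depend on reports. The mechanism is therefore feasible, and it earns at least $(1-\lambda)(v-e_k)$.

**(c) Finitely many types.** Suppose a member is given output $y$ and share $\gamma$, while his teammates receive the null contract. Against $m_{-j}$, his type $t$ obtains $c(t)[\gamma\psi_t(y)-y]$, where
$$\psi_t(y)=E[w_j(y,x_{-j})\mid t]\,/\,c(t).$$
In a weighted Tullock contest, $\psi_t$ extends analytically to $(0,\infty)$ and tends to $V/c(t)$ at infinity. Since $c$ is injective, distinct types $t,t'$ have $\psi_t(y)\ne\psi_{t'}(y)$ for some $y\in(0,1]$.

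Choose a small $\gamma>0$ and an output $z$ strictly between $\gamma\psi_t(y)$ and $\gamma\psi_{t'}(y)$. The two types then have strictly opposite preferences between an even lottery over $(y,\gamma)$ and $(z,0)$, and an even lottery over $(y,0)$ and $(0,0)$.

Now draw at random a member and a pair of his types. Give him whichever of the two associated lotteries his reported type prefers, and give his teammates the null contract. This mechanism makes every misreport within the support strictly worse than the truth. Mix it with a sufficiently large weight, less than one, on the constant decision with zero outputs and equal shares $1/n_j$. The result, $m^\circ$, satisfies all of the finitely many incentive and participation constraints strictly.

The mechanism $(1-\lambda)m+\lambda m^\circ$ also satisfies them strictly against $m_{-j}$. It is therefore feasible against $m^k_{-j}$ for large $k$, and it earns at least $(1-\lambda)v-e_k$. ∎

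## References

Attar, A., E. Campioni, and G. Piaser (2023). Equilibrium (non-)existence in games with competing principals. *Economics Letters* 222, 110932.

Balcan, M.-F., A. Blum, J. D. Hartline, and Y. Mansour (2008). Reducing mechanism design to algorithm design via machine learning. *Journal of Computer and System Sciences* 74, 1245–1270.

Cai, Y., A. Oikonomou, G. Velegkas, and M. Zhao (2021). An efficient ε-BIC to BIC transformation and its application to black-box reduction in revenue maximization. *Proceedings of SODA 2021*. arXiv:1911.10172.

Carbajal, J. C., and J. C. Ely (2013). Mechanism design without revenue equivalence. *Journal of Economic Theory* 148, 104–133.

Conitzer, V., Z. Feng, D. C. Parkes, and E. Sodomka (2020). Welfare-preserving ε-BIC to BIC transformation with negligible revenue loss. arXiv:2007.09579.

Crémer, J., and R. P. McLean (1988). Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica* 56, 1247–1257.

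Forges, F., F. Koessler, and A. Salamanca (2024). Interacting mechanisms: A perspective on generalized principal–agent problems. *Journal of Mathematical Economics* 114, 103023.

Kadan, O., P. J. Reny, and J. M. Swinkels (2017). Existence of optimal mechanisms in principal-agent problems. *Econometrica* 85, 769–823.

Madarász, K., and A. Prat (2017). Sellers with misspecified models. *Review of Economic Studies* 84, 790–815.

Milgrom, P., and I. Segal (2002). Envelope theorems for arbitrary choice sets. *Econometrica* 70, 583–601.

Milgrom, P. R., and R. J. Weber (1985). Distributional strategies for games with incomplete information. *Mathematics of Operations Research* 10, 619–632.

Myerson, R. B. (1982). Optimal coordination mechanisms in generalized principal–agent problems. *Journal of Mathematical Economics* 10, 67–81.

Riordan, M. H., and D. E. M. Sappington (1988). Optimal contracts with public ex post information. *Journal of Economic Theory* 45, 189–199.

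Roberson, B. (2026). Interacting principal-agent games. arXiv:2602.20281, version of November 2026.
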